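# Every Nonempty Compact Set of Positive Slopes Is a Three-Period Probit Identified Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static binary choice panel model with fixed effects and a known error distribution, the set of model probabilities is convex at every slope. We ask what this implies for the shape of the identified set. With two periods and any continuous error distribution, the identified set is convex. With three periods, one regressor, and normal errors, every nonempty compact subset of $(0,\infty)$ is the identified set of a correctly specified design with countably many covariate paths. This holds for all exponential power errors except the Laplace, for which it fails. These designs use very small outcome probabilities. A second construction has a binary regressor and outcome probabilities of at least $1/400$, and prescribes the identified set within a fixed interval through the choice of error distribution. Finally, with three periods and many regressors, it is NP-hard to decide whether the sign of a probit coefficient is identified.

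## 1. Introduction

Fixed effects usually leave the slope of a short binary choice panel partially identified. Botosaru, Loh, and Muris (2024), henceforth BLM, characterize the identified set through a discrepancy function. At a given slope the model probabilities form a convex set, and the discrepancy vanishes exactly when no hyperplane separates the observed distribution from it. Once the fixed effect is discretized, each evaluation is a linear program.

This decides one slope at a time, and BLM recover the identified set by scanning a grid. They note that their results do not imply convexity of that set. Yet with known error distributions they report intervals, for five distributions with two periods and for the probit with three. If the identified set in this model were always convex, one could hope to replace the grid by convex optimization. We show that convexity holds with two periods and fails completely with three.

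Our main result lists the sets that can occur with three periods and one regressor. Suppose the errors are normal, the true slope is positive, and the regressor varies over time. The identified set is then a nonempty compact subset of $(0,\infty)$, and **every such set occurs**, including two isolated points or a Cantor set. The construction uses countably many covariate paths, each a linear trend. One path already suffices for a disconnected set. Among error densities proportional to $\exp(-|v|^\kappa/\kappa)$, this characterization holds if and only if $\kappa\ne1$.

Three further results complement it.

First, with two periods the identified set is convex for every continuous error distribution and any number of regressors. For each covariate path, a hyperplane that rejects an index difference also reveals on which side the admissible values lie.

Second, when the error distribution is arbitrary, as BLM allow, neither tiny probabilities nor many regressor values are needed. We give one explicit outcome distribution for the single path $(0,0,1)$. Depending on the known continuous error distribution, its identified set meets the interval $[13,14]$ in any prescribed nonempty compact set.

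Third, the search over coefficients is intractable in the worst case. In the three-period probit with an unrestricted number of regressors, it is NP-hard to decide whether a coefficient can be negative. This remains so when the discrepancy, minimized over nonpositive values of that coefficient, is promised to be either zero or at least a fixed positive constant.

### 1.1. Related literature

Honoré and Tamer (2006) and Chernozhukov, Fernández-Val, Hahn, and Newey (2013) compute identified sets in panel models by searching over distributions of the fixed effect. BLM work with separating hyperplanes. Their sequel (Botosaru, Loh, and Muris, 2026) adds certified bounds on the discrepancy at a given parameter value, and again finds intervals numerically with two periods. Bei, Chesher, and Rosen (2026, Theorem 1) describe the identified set of our model by convex hulls of conditional outcome probabilities. Our Lemma 1 is a version of these known characterizations, which concern membership of a given value. We know of no earlier result determining which sets of values can occur in this model.

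Chamberlain (2010) shows that logistic errors are special for point identification with two periods and bounded regressors. Zhu (2022) refines this result using the derivative of the log-odds function, which is also central here. Davezies, D'Haultfœuille, and Mugnier (2023) obtain moment equalities for generalized logistic errors with three or more periods. Our construction instead uses the opposite curvature of the log-odds function in its two tails. Proposition 1 is the odds-ratio argument of Rasch (1960) in inequality form. Theorem 4 combines our construction with a routine encoding of satisfiability and a theorem of Håstad (2001).

**Organization.** Section 2 states the main result. Section 3 treats two periods, Section 4 a binary regressor, and Section 5 computation. Appendix A contains additional remarks, and Appendix B contains the proofs omitted from the text.

**Notation.** We write $\overline{\mathbb R}=[-\infty,\infty]$ and $\mathrm{co}$ for the convex hull. Distances between distributions are in total variation. The interior of a set of probability vectors is taken within the hyperplane of vectors summing to one. The relation $f\sim g$ means $f/g\to1$.

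## 2. Main result

We observe $Y\in\{0,1\}^T$ and a $T\times k$ regressor matrix $X$, called the covariate path, with
$$Y_t=1\{X_t'\beta+\alpha\ge V_t\},\qquad t=1,\dots,T.$$

**Assumption 2.1.** Given $(X,\alpha)$, the errors $V_t$ are independent with a known continuous distribution function $H$. The joint distribution of $X$ and the real-valued effect $\alpha$ is unrestricted.

We maintain Assumption 2.1 throughout. Let $\mathcal M_\beta$ be the set of distributions of $(Y,X)$ generated at $\beta$, and let $\mu^*$ be the observed distribution. Following BLM, the identified set and the discrepancy function are
$$\Theta_{\mathrm I}=\{\beta:\mu^*\in\overline{\mathcal M}_\beta\},\qquad D(\beta)=\sup_{0\le\phi\le1}\ \inf_{\mu\in\mathcal M_\beta}\big(\mathrm E_{\mu^*}[\phi]-\mathrm E_\mu[\phi]\big).$$
The closure is in total variation, and the features $\phi$ are Borel functions of $(Y,X)$. BLM denote $D$ by $T$.

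For $d\in\mathbb R^T$, define
$$P_{a,d}(y)=\prod_{t}H(a+d_t)^{y_t}\big(1-H(a+d_t)\big)^{1-y_t},\qquad \mathcal C(d)=\mathrm{co}\{P_{a,d}:a\in\overline{\mathbb R}\}.$$
The set $\mathcal C(d)$ is compact and Hausdorff continuous in $d$. It does not change when a constant is added to every $d_t$. Finite mixtures over real $a$ form a dense convex subset of $\mathcal C(d)$, and therefore include its interior. Let $p(x)$ be the distribution of $Y$ given $X=x$ under $\mu^*$.

**Lemma 1.** *Let $\Delta(\beta)=\mathrm E_{\mu^*}[\mathrm{dist}(p(X),\mathcal C(X\beta))]$. Then $\Delta(\beta)/2\le D(\beta)\le\Delta(\beta)$. Moreover, $\Theta_{\mathrm I}=\{\beta:\Delta(\beta)=0\}$, and this set is closed.*

The main result needs a condition on the log-odds function $g=\log(H/(1-H))$.

**Assumption 2.2.** The function $g$ is finite and continuously differentiable with $g'>0$, and it is twice differentiable outside a compact set. For some $c_0>0$ and $\kappa\in(0,\infty)\setminus\{1\}$, as $|a|\to\infty$,
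$$g'(a)\sim c_0|a|^{\kappa-1},\qquad g''(a)\sim c_0(\kappa-1)\,\mathrm{sgn}(a)\,|a|^{\kappa-2}.$$

The probit satisfies this with $\kappa=2$; see Remark A.1. When $k=1$, call $\mu^*$ *informative* if it belongs to $\mathcal M_\beta$ for some $\beta>0$ and the regressor changes over time with positive probability. Negative slopes are symmetric.

**Theorem 1 (Main result).** *Let Assumption 2.2 hold, with $T=3$ and $k=1$. A set $K\subseteq\mathbb R$ is the identified set of some informative $\mu^*$ if and only if $K$ is a nonempty compact subset of $(0,\infty)$.*

*For such $K$, one can choose $\mu^*$ so that $X$ takes countably many values and $\mu^*\in\mathcal M_\beta$ for every $\beta\in K$. If $\kappa>1$, then $X$ can also be taken bounded.*

In particular, every slope in $K$ generates the data exactly, so the result does not depend on taking closures. The proof in Appendix B removes unwanted slopes with the following lemma. Let $\tau=(-1,0,1)'$.

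**Lemma 2.** *Let Assumption 2.2 hold. Let $S\subset(0,\infty)$ be nonempty and compact, and let $s_0\in(0,\infty)\setminus S$. There are a rational $c>0$ and a rational probability vector $p$ such that*
$$p\in\mathrm{int}\,\mathcal C(cs\tau)\ \text{ for all }s\in S,\qquad p\notin\mathcal C(cs_0\tau).$$
*If $\kappa>1$, one can take $c<1$.*

Taking $S=\{1,3\}$ and $s_0=2$ gives a disconnected identified set in a probit whose only regressor is a time trend common to all individuals.

The exponent $\kappa=1$ must be excluded.

**Proposition 1.** *Let $k=1$, and suppose $g$ is finite and differentiable with $0<\underline g\le g'\le\overline g<\infty$. For every informative $\mu^*$, any two points of $\Theta_{\mathrm I}$ have ratio at most $\overline g/\underline g$.*

*Proof.* Take two points of $\Theta_{\mathrm I}$. By Lemma 1, there is a nonconstant path $x$ at which both fit $p(x)$, and at which $p(x)$ is a mixture over real effects at a positive slope. Choose periods with $x_t<x_{t'}$, and put
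$$R=\frac1{x_{t'}-x_t}\log\frac{P(Y_t=0,Y_{t'}=1\mid x)}{P(Y_t=1,Y_{t'}=0\mid x)}\in(0,\infty).$$
Given $\alpha=a$, the logarithm equals $g(a+x_{t'}\beta)-g(a+x_t\beta)$. After mixing, each of the two points must therefore be positive and satisfy $\underline g\beta\le R\le\overline g\beta$. ∎

**Corollary 1.** *Let the error density be proportional to $\exp(-|v|^\kappa/\kappa)$ with $\kappa>0$. The characterization in Theorem 1 holds if and only if $\kappa\ne1$.*

*Proof.* For $\kappa\ne1$, Remark A.1 verifies Assumption 2.2. For $\kappa=1$, we have $g'=1/\max\{H,1-H\}\in[1,2]$, so Proposition 1 rules out $K=\{1,3\}$. ∎

### Intuition

Consider the probit with a small trend, and look at individuals with exactly one success. The log probabilities of $100$, $010$, and $001$ have a slope and a curvature in time. A large fixed effect $a$ produces slope about $\beta|a|$ and curvature about $\beta^2\,\mathrm{sgn}(a)$. Mixing over effects can add curvature but cannot remove it.

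Choose data with slope one and a small positive curvature. The model must use effects near $-1/\beta$ or $1/\beta$. Negative effects can match the curvature, but they also produce many individuals with no successes. The observed frequency of $000$ therefore permits them only when $\beta$ is large enough. Positive effects have curvature $\beta^2$, so they work only when $\beta$ is small enough. The two thresholds can be set separately, and the slopes between them are rejected.

## 3. Two periods

For a distribution $p$ on $\{0,1\}^2$, let $I(p)=\{s\in\mathbb R:p\in\mathcal C(0,s)\}$.

**Theorem 2.** *Let $T=2$, with any continuous $H$. Suppose $\phi:\{0,1\}^2\to\mathbb R$ satisfies $\mathrm E_p[\phi]>\max_{q\in\mathcal C(0,s)}\mathrm E_q[\phi]$. Then every $s'\in I(p)$ satisfies*
$$(s'-s)\,\mathrm E_p[\phi(Y_1,1)-\phi(Y_1,0)]>0.\tag{1}$$
*Consequently, $I(p)$ is a closed interval, possibly empty or unbounded, and*
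$$\Theta_{\mathrm I}=\{\beta:(X_2-X_1)'\beta\in I(p(X))\text{ almost surely}\}$$
*is convex.*

*Proof.* Subtract a constant from $\phi$ so that the maximum is zero. The mean of $\phi$ under independent Bernoulli variables with means $u$ and $v$ has the form
$$f(u,v)=b_0+b_1u+b_2v+b_3uv.$$
Thus $f\le0$ on the curve $\Gamma_s=\{(H(a),H(a+s)):a\in\overline{\mathbb R}\}$.

Let $s'\in I(p)$, so that $s'\ne s$. Some finitely supported distribution on $\Gamma_{s'}$ generates $p$. Write $\mathrm E$ for its expectation, so that $\mathrm E f>0$. Put
$$\sigma=\mathrm{sgn}(s'-s),\qquad U=\sigma(b_2+b_3u),\qquad W=\sigma(b_1+b_3v).$$
These are the two partial derivatives of $f$, multiplied by $\sigma$. Inequality (1) says that $\mathrm EU>0$.

Choose $z_*=(H(a),H(a+s'))$ with $f(z_*)>0$. Both $(H(a),H(a+s))$ and $(H(a+s'-s),H(a+s'))$ lie on $\Gamma_s$, and each shares a coordinate with $z_*$. Comparing the values of $f$ shows that $U_*>0>W_*$, where the star denotes evaluation at $z_*$.

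If $U>0$ for all $u\in[0,1]$, then (1) holds. Otherwise, by continuity of $H$, the function $U$ vanishes at some $z_0\in\Gamma_s$. Since $UW-b_3f$ is constant,
$$UW=b_3\big(f-f(z_0)\big).$$
Evaluation at $z_*$ gives $b_3<0$, and hence $\mathrm E[UW]<0$.

Along $\Gamma_{s'}$, the functions $U$ and $W$ are monotone in the same direction. Their covariance is therefore nonnegative, so $\mathrm EU\,\mathrm EW<0$. If (1) fails, then $\mathrm EU<0<\mathrm EW$. Monotonicity also gives $(U-U_*)(W-W_*)\ge0$ on $\Gamma_{s'}$, whence
$$\mathrm E[UW]\ge U_*\mathrm EW+W_*\mathrm EU-U_*W_*>0.$$
This contradiction proves (1).

Every $s\notin I(p)$ admits a separating $\phi$, so all of $I(p)$ lies on one side of it. Thus $I(p)$ is an interval, and it is closed by continuity of $\mathcal C$. Lemma 1 gives the last claim. ∎

**Remark 3.1.** Inequality (1) supplies the direction needed for bisection. With finitely many covariate paths, one can locate each interval $I(p(x))$ separately. Given the endpoints, the sharp bounds on any linear function of $\beta$ solve linear programs, and no grid in $\mathbb R^k$ is needed.

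## 4. A binary regressor

Theorem 1 fixes $H$ and chooses the data. We now fix the data and choose $H$. Let $T=3$, let $X=(0,0,1)'$ for everyone, and let $Y$ have the following distribution.

| $y$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| $400\,p(y)$ | 1 | 1 | 1 | 2 | 40 | 81 | 81 | 193 |

**Theorem 3.** *For every nonempty compact $K\subseteq[13,14]$, there is an error distribution $H$ with a bounded density under which these data give $\Theta_{\mathrm I}\cap[13,14]=K$.*

The proof in Appendix B gives $H$ explicitly. The numbers 13 and 14 can be rescaled together with the errors. Thus the interval property of Theorem 2 can fail as soon as one period of the path $(0,1)$ is repeated.

## 5. Computation

A *design* is a list of finitely many rational covariate paths together with rational probabilities for $(Y,X)$. The number of regressors is part of the input.

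**Theorem 4.** *Let Assumption 2.2 hold and let $T=3$. There is $\varepsilon>0$, depending only on $H$, such that it is NP-hard to distinguish between designs for which*

*(a) $\mu^*\in\mathcal M_\beta$ for some $\beta$ with $\beta_1=-1$, and*

*(b) $D(\beta)\ge\varepsilon$ for every $\beta$ with $\beta_1\le0$.*

*This holds even among designs known to be generated by the model at some $\beta$ with $\beta_1=1$.*

The sign of $\beta_1$ is identified in case (b) and is not in case (a). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method computes sharp bounds on a coefficient, however quickly $D$ can be evaluated at a point.

**Remark 5.1.** The obstacle is computational. Suppose $(Y,X)$ has $N$ support points, and let $D_n$ be the discrepancy computed from $n$ independent observations. The error $\sup_\beta|D_n(\beta)-D(\beta)|$ is at most the distance from the empirical distribution to $\mu^*$, which has mean at most $\sqrt{N/n}/2$. Comparing $\inf_{\beta_1\le0}D_n(\beta)$ with $\varepsilon/2$ therefore separates (a) from (b) with high probability once $n$ is a large multiple of $N/\varepsilon^2$.

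## Appendix A: Additional remarks

**Remark A.1 (Exponential power errors).** Let $H'(a)\propto\exp(-|a|^\kappa/\kappa)$ with $\kappa\ne1$, and put $R=(1-H)/H'$. Repeated integration by parts gives, as $a\to\infty$,
$$R(a)=a^{1-\kappa}\big(1-(\kappa-1)a^{-\kappa}+O(a^{-2\kappa})\big).$$
Hence $R'=a^{\kappa-1}R-1\sim-(\kappa-1)a^{-\kappa}$. Now $g'=1/R+H'/H$, and the second term and its derivative decay faster than any power. Therefore $g'\sim a^{\kappa-1}$ and $g''\sim-R'/R^2\sim(\kappa-1)a^{\kappa-2}$. Since $g$ is odd and $H'$ is positive and continuous, Assumption 2.2 holds.

**Remark A.2 (Scope).** Theorems 1 and 4 are worst-case statements. Their designs have extremely few individuals whose outcome changes, and $\varepsilon$ is correspondingly small. They do not show that gaps are common in applications. Theorem 3 avoids such probabilities but uses a specially built $H$. We do not treat $T\ge4$, and we do not settle whether the probit itself can have a disconnected identified set when its only regressor is binary.

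## Appendix B: Proofs

### Proof of Lemma 1

Let $\psi_d(\phi)=\max_{q\in\mathcal C(d)}\mathrm E_q[\phi]$. The finite-dimensional minimax theorem gives
$$\mathrm{dist}(p,\mathcal C(d))=\max_{\phi:\{0,1\}^T\to[0,1]}\big(\mathrm E_p[\phi]-\psi_d(\phi)\big).$$
Fix $\eta>0$ and enumerate the rational-valued $\phi$. For each $x$, let $\phi_x$ be the first one within $\eta$ of the maximum at $(p(x),x\beta)$. The feature
$$\tfrac12\big(1+\phi_x(y)-\psi_{x\beta}(\phi_x)\big)$$
is Borel and takes values in $[0,1]$. Its mean is at most $1/2$ on $\mathcal M_\beta$ and at least $(1+\Delta(\beta)-\eta)/2$ under $\mu^*$.

Next enumerate the finitely supported distributions of $\alpha$ with rational atoms and weights. For each $x$, take the first whose outcome distribution is within $\mathrm{dist}(p(x),\mathcal C(x\beta))+\eta$ of $p(x)$. Together with the observed distribution of $X$, this gives a member of $\mathcal M_\beta$ within $\Delta(\beta)+\eta$ of $\mu^*$. Letting $\eta\to0$,
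$$\Delta(\beta)/2\le D(\beta)\le\mathrm{dist}(\mu^*,\mathcal M_\beta)\le\Delta(\beta).$$
Finally, $\Delta$ is continuous by dominated convergence. ∎

### Proof of Lemma 2

By continuity of $\mathcal C$ and compactness of $S$, the required conditions are open in $(c,p)$. We may therefore ignore rationality. Rescaling the errors and $c$, we may assume $c_0=1$ and $s_0=1$. We take $c=L^{1-\kappa}$ for a large $L$. This tends to zero when $\kappa>1$.

*Step 1: Coordinates.* Write $h=sL^{1-\kappa}$ and
$$G(a)=e^{g(a)},\qquad A(a)=\frac{G(a-h)}{G(a)},\qquad B(a)=\frac{G(a+h)}{G(a)}.$$
Group the outcomes into blocks 0 to 3 by their number of successes:
$$(000),\qquad(100,010,001),\qquad(011,101,110),\qquad(111).$$
For real $a$, the vector $P_{a,h\tau}$ is a positive multiple of
$$\pi(a)=\big(1;\ \ G\,(A,1,B);\ \ G^2(B,AB,A);\ \ G^3AB\big).$$
Let $\mathcal Q_L(s)\subset\mathbb R^8$ be the convex cone generated by these vectors and the unit vectors for $000$ and $111$. Its probability vectors form $\mathcal C(h\tau)$. It suffices to find a positive vector $q$ that is interior to $\mathcal Q_L(s)$ for all $s\in S$ and lies outside $\mathcal Q_L(1)$.

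Put $\chi(z)=\mathrm{sgn}(z)|z|^\kappa/\kappa$, which is strictly increasing. Since $h/L\to0$, Assumption 2.2 and Taylor's theorem give the following limits at $a=Lz$:
$$\begin{gathered}L^{-\kappa}\log G\to\chi(z),\qquad -\log A\to s|z|^{\kappa-1},\qquad \log B\to s|z|^{\kappa-1},\\ L^\kappa\log(AB)\to(\kappa-1)\,\mathrm{sgn}(z)\,s^2|z|^{\kappa-2}.\end{gathered}\tag{2}$$
They are locally uniform in $s>0$ and $z\ne0$.

Let $\sigma=\mathrm{sgn}(\kappa-1)$ and $r(s)=s^{-1/(\kappa-1)}$. At $z=\pm\sigma r(s)$, both $-\log A$ and $\log B$ tend to one, and
$$L^\kappa\log(AB)\to\pm|\kappa-1|\,r(s)^{-\kappa}.\tag{3}$$

*Step 2: The data.* The compact set $r(S)$ does not contain one. Choose $0<\ell<1<m<M$ with $r(S)\subset(0,\ell)\cup(m,M)$, and set
$$\theta=|\kappa-1|\,m^{-\kappa},\qquad (z_-,z_+)=\begin{cases}(-\ell,M)&\text{if }\sigma=1,\\(-M,\ell)&\text{if }\sigma=-1.\end{cases}$$
Choose distinct $\zeta_1,\zeta_2,\zeta_3$ with $\zeta_i\,r(s)>z_+$ for all $s\in S$. Put
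$$\rho_i=\zeta_i^{\kappa-1},\qquad v=\sum_{i=1}^3(e^{\rho_i},1,e^{-\rho_i}),\qquad N=\exp(L^\kappa\chi(z_+)).$$
The four blocks of $q$ are
$$q_0=\exp(-L^\kappa\chi(z_-)),\qquad q_1=\big(e^{-1},\,1,\,e^{1+\theta L^{-\kappa}}\big),\qquad q_2=Nv,\qquad q_3=\exp(L^{\kappa+1}).$$

*Step 3: Every slope in $S$ fits.* By compactness, it suffices to take any sequence $L\to\infty$ with $s_L\to s\in S$ and show that $q$ is eventually interior to $\mathcal Q_L(s_L)$. Write $r=r(s)$. Let $z^*=-\sigma r$ if $r<\ell$, and $z^*=\sigma r$ if $r>m$. In either case $z_-<z^*<z_+$, and the limit $\theta^*$ in (3) at $z^*$ satisfies $\theta^*<\theta$.

Fix $z_1,z_3$ of the same sign as $z^*$, with $z_-<z_1<z^*<z_3<z_+$. By (2) and the intermediate value theorem, there is $z_2=z_2(L)\to z^*$ with $A(Lz_2)=e^{-1}$. Let $U$ be the matrix with columns $(A,1,B)'$ evaluated at $Lz_1,Lz_2,Lz_3$. By (2) and (3),
$$q_1=U(0,1,0)'+\eta_L(0,0,1)',\qquad \eta_L\sim e\,(\theta-\theta^*)L^{-\kappa}.$$
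The matrix $U$ converges to a matrix $\bar U$ with columns $(A_i,1,1/A_i)'$, where $A_2$ lies strictly between $A_1$ and $A_3$. This limit is a rescaled Vandermonde matrix, so it is invertible.

Write $A_2=tA_1+(1-t)A_3$ with $0<t<1$. Strict convexity of $1/A$ shows that $\bar U(t,-1,1-t)'$ is a positive multiple of $(0,0,1)'$. Hence the first and third entries of $U^{-1}q_1$ are positive and of exact order $L^{-\kappa}$. The second entry tends to one.

Put $\tilde z_i=\zeta_ir>z_+$, and let $V$ have columns $(B,AB,A)'$ evaluated at $L\tilde z_i$. By (2), $V$ converges to the invertible matrix with columns $(e^{\rho_i},1,e^{-\rho_i})'$. Thus $V^{-1}v\to(1,1,1)'$.

Now consider
$$\hat q=\sum_{i=1}^3\lambda_i\frac{\pi(Lz_i)}{G(Lz_i)}+N\sum_{i=1}^3\omega_i\frac{\pi(L\tilde z_i)}{G(L\tilde z_i)^2}.$$
Its blocks 1 and 2 equal $q_1$ and $q_2$ exactly when
$$U\lambda+E\omega=q_1,\qquad \tilde E\lambda+V\omega=v.\tag{4}$$
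The columns of $E$ are bounded vectors times $N/G(L\tilde z_i)$. Those of $\tilde E$ are bounded vectors times $G(Lz_i)/N$. Because $z_3<z_+<\tilde z_i$, both matrices are $O(\exp(-\delta L^\kappa))$ for some $\delta>0$.

System (4) is therefore eventually invertible. Its solution differs from $(U^{-1}q_1,V^{-1}v)$ by $O(\exp(-\delta L^\kappa))$, which is $o(L^{-\kappa})$. All six weights are thus positive and bounded.

Block 0 of $\hat q$ is $o(q_0)$, because $z_1>z_-$, $N/G(L\tilde z_i)^2\to0$, and $q_0\to\infty$. Block 3 is $\exp(O(L^\kappa))=o(q_3)$. So $q$ is $\hat q$ plus positive multiples of the unit vectors for $000$ and $111$. It is a strictly positive combination of eight linearly independent generators, and hence an interior point.

*Step 4: The slope one does not fit.* Suppose that $q\in\mathcal Q_L(1)$ along a sequence $L\to\infty$, and represent $q$ by finitely many generators. The $010$ entry of $q$ is one. The contributions of the real effects to this entry therefore define a probability measure $\nu$ on $\mathbb R$. Reading off the other entries and using $B\ge1$, we obtain
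$$\mathrm E_\nu A=e^{-1},\qquad \mathrm E_\nu B=e^{1+\theta L^{-\kappa}},\qquad \mathrm E_\nu[1/G]\le q_0,\qquad \mathrm E_\nu G\le Nv_1.$$
Fix $\ell'\in(\ell,1)$. Apply Markov's inequality to $1/G$ if $\sigma=1$, and to $G$ if $\sigma=-1$. For some $\delta>0$, this gives
$$\nu\{a:-\sigma a>\ell'L\}=O(\exp(-\delta L^\kappa)).\tag{5}$$
Let $F=eA+e^{-1}B-2$. Then $F\ge-2$ and $L^\kappa\mathrm E_\nu F\to\theta$. We claim that
$$\liminf_{L\to\infty}\ L^\kappa\inf\{F(a):-\sigma a\le\ell'L\}\ge|\kappa-1|.\tag{6}$$
To prove this, take points $a_L$ in that range, and pass to a subsequence with $a_L/L\to z\in\overline{\mathbb R}$.

- If $|z|=1$, then $z=\sigma$. Since $F\ge2\sqrt{AB}-2\ge\log(AB)$, the bound follows from (3).
- If $0<|z|<\infty$ and $|z|\ne1$, then (2) gives $F\to2\cosh(|z|^{\kappa-1}-1)-2>0$.
- Suppose $|z|\in\{0,\infty\}$. Each of $-\log A$ and $\log B$ equals $L^{1-\kappa}g'(\xi)$ for some $\xi$ with $\xi/L\to z$. Assumption 2.2 bounds $g'(\xi)/(1+|\xi|)^{\kappa-1}$ above and away from zero. So the two logarithms both tend to zero or both tend to infinity. Accordingly, $F\to2\cosh(1)-2>0$ or $F\to\infty$.

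This proves (6). Together with (5) and $F\ge-2$, it gives $\theta\ge|\kappa-1|$, which contradicts $m>1$. ∎

### Proof of Theorem 1

We first record a fact that is also used for Theorem 4.

**Lemma 3.** *Let $H$ be strictly increasing. Let $x\in\mathbb R^T$ be nonconstant, and let $p$ be a mixture of the $P_{a,xs^*}$ over real $a$, with $s^*>0$. Then $\mathrm{dist}(p,\mathcal C(xs))$ is bounded away from zero over all $s\le0$ and all sufficiently large $s$.*

*Proof.* Choose periods with $x_t<x_{t'}$. Under $p$ we have $P(Y_t=1)<P(Y_{t'}=1)$. For $s\le0$, every member of $\mathcal C(xs)$ satisfies the reverse weak inequality. Under $p$ we also have $P(Y_t=1,Y_{t'}=0)>0$. On $\mathcal C(xs)$, this probability is at most $\sup_aH(a)\big(1-H(a+s(x_{t'}-x_t))\big)$, which tends to zero as $s\to\infty$. ∎

Let $\mu^*$ be informative. The set $\Theta_{\mathrm I}$ is nonempty and, by Lemma 1, closed. Any sequence in $\Theta_{\mathrm I}$ fits $p(x)$ simultaneously for almost every $x$, and so at some path to which Lemma 3 applies. Hence $\Theta_{\mathrm I}$ is bounded and contained in $(0,\infty)$.

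Conversely, let $K\subset(0,\infty)$ be nonempty and compact. For each $s_0\in(0,\infty)\setminus K$, apply Lemma 2 with $S=K$. There are only countably many rational pairs, so list those obtained as $(c_j,p_j)$, $j=1,2,\dots$

Give positive probability to each path $x^j=c_j\tau+j^{-1}(1,1,1)'$, and set $p(x^j)=p_j$. The paths are distinct, and $\mathcal C(x^j\beta)=\mathcal C(c_j\beta\tau)$. If $\kappa>1$, taking every $c_j<1$ makes them bounded.

For $\beta\in K$, each $p_j$ is interior to $\mathcal C(x^j\beta)$, so $\mu^*\in\mathcal M_\beta$. Every other positive slope is excluded by some path. Nonpositive slopes are excluded by Lemma 3. By Lemma 1, $\Theta_{\mathrm I}=K$. ∎

### Proof of Theorem 3

For $\beta\in[13,14]$, put
$$w(\beta)=\frac{\beta-11}6\in\Big[\frac13,\frac12\Big],\qquad \tilde w(\beta)=w(\beta)-\frac{\mathrm{dist}(\beta,K)}6\in\Big[\frac16,\frac12\Big].$$
The function $\tilde w$ is nondecreasing and $1/3$-Lipschitz. Define an odds function $G$ by the table

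| $a$ | $(-\infty,0]$ | $[1,4]$ | $[5,8]$ | $[9,12]$ | $[13,15]$ | $[17,18]$ | $[21,23]$ |
|---|---|---|---|---|---|---|---|
| $G(a)$ | 0 | 1 | 2 | 3 | 40 | 74 | 96 |

and, for $\beta\in[13,14]$, by
$$G(5+\beta)=80-\frac2{w(\beta)},\qquad G(12+\beta)=120+\frac6{1-\tilde w(\beta)}.$$
Interpolate linearly in the gaps, and continue with slope one after $26$. Then $G$ is nondecreasing, Lipschitz, and unbounded. Hence $H=G/(1+G)$ is a distribution function with a bounded density. The Lipschitz constant of $G$ is at most $3$ on $[17,19]$ and at most $8$ on $[25,\infty)$.

Fix $\beta\in[13,14]$ and abbreviate $w=w(\beta)$ and $\tilde w=\tilde w(\beta)$. Write $u=G(a)$ and $v=G(a+\beta)$. Given $a$, the probability of $y$ is proportional to $u^{y_1+y_2}v^{y_3}$. Infinite effects can fill any shortfall in the outcomes $000$ and $111$. Thus $\beta\in\Theta_{\mathrm I}$ if and only if some finitely supported nonnegative measure $\lambda$ on $\mathbb R$ satisfies
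$$\int(u,u^2,v,uv)\,d\lambda=(1,2,40,81),\qquad\int d\lambda\le1,\qquad\int u^2v\,d\lambda\le193.\tag{7}$$

Suppose $\beta\in K$, so that $\tilde w=w$. Put masses $(1-w)/2$, $w/2$, and $(1-w)/6$ at $a=1,5,12$. At these points $(u,v)$ equals
$$(1,\,40),\qquad(2,\,80-2/w),\qquad(3,\,120+6/(1-w)).$$
Substitution gives the equalities in (7). The total mass is below one, and $\int u^2v\,d\lambda=205-40w<193$. Hence $\beta\in\Theta_{\mathrm I}$.

Now suppose $\beta\notin K$, so that $\tilde w<w$. Consider
$$f=u(u-1)+(2+w-u)(v-40u)=41u^2-(81+40w)u+(2+w)v-uv.$$
Any solution of (7) has $\int f\,d\lambda=0$. We check the sign of $f$ on six ranges of $a$.

1. For $a\le0$, we have $u=0$ and $f=(2+w)v\ge0$.

2. For $0\le a\le4$, we have $u\le1$ and $v\ge40$. So $f\ge(1-u)\big(40(2+w-u)-u\big)\ge0$.

3. For $4\le a\le8$, write $u=2-t$ with $t=\max\{5-a,0\}$. Then $v\ge80-2/w-3t$, so
$$f\ge(2-t)(1-t)+(w+t)(37t-2/w)\ge t\,(37w-3-2/w)\ge0.$$

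4. For $8\le a\le9$, we have $2\le u\le3$ and $v=96$. So
$$f\ge2+40(2+w-u)(2.4-u)\ge2-10(w-0.4)^2>0.$$

5. For $9\le a\le13$, write $u=3+t$ with $t=37\max\{a-12,0\}$. Then $v\le120+6/(1-\tilde w)+t$, so
$$f\ge(3+t)(2+t)-(1-w+t)\Big(\frac6{1-\tilde w}-39t\Big)\ge6(w-\tilde w)+12t>0.$$

6. For $a\ge13$, we have $u\ge40$ and $v\le u+106<40u$. So $f>0$.

Thus $f\ge0$ everywhere, and $f>0$ wherever $u>2$. A solution of (7) must be concentrated on $\{u\le2\}$. But then $81=\int uv\,d\lambda\le2\int v\,d\lambda=80$, which is impossible. ∎

### Proof of Theorem 4

We use the following consequence of Håstad (2001, Theorem 6.5). Given a Boolean formula in conjunctive normal form with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least one tenth of the clauses.

*Step 1: Enforcing a finite set of values.* Let $S$ be one of $\{1\}$, $\{1,3\}$, and $\{1,3,5,7\}$. There are $\delta>0$ and a finite list of rational pairs $(c,p)$ with two properties:

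- if $s\in S$, every listed pair has $p\in\mathrm{int}\,\mathcal C(cs\tau)$;
- if $\mathrm{dist}(s,S)\ge1/10$, some listed pair has $\mathrm{dist}(p,\mathcal C(cs\tau))\ge\delta$.

Indeed, by Lemma 3, any one pair from Lemma 2 handles all $s$ outside some interval $(0,\bar s)$. The set of $s\in[0,\bar s]$ with $\mathrm{dist}(s,S)\ge1/10$ is compact. Lemma 2 and continuity then give a finite cover and a uniform bound. Fix the three lists and a common $\delta$. They depend only on $H$.

For an integer vector $b$, we encode the requirement $b'\beta\in S$ as follows. For each listed pair $(c,p)$, include the path $X=c\tau b'$ with outcome distribution $p$.

*Step 2: The design.* Given a formula with $m$ clauses, use coefficients $\beta_0$ and $\beta_1$, and one further coefficient for each variable. Consider a clause on variables $i,j,l$, with signs $\sigma_i,\sigma_j,\sigma_l$ equal to $-1$ for negated literals and $1$ otherwise. Encode the six requirements
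$$\beta_0\in\{1\},\qquad\beta_n+2\beta_0\in\{1,3\}\quad(n=1,i,j,l),$$
$$\sigma_i\beta_i+\sigma_j\beta_j+\sigma_l\beta_l+\beta_1+3\beta_0\in\{1,3,5,7\}.$$
Each clause contributes the same fixed number $J$ of paths. Make all paths distinct by adding distinct integers, constant over time, to one regressor. This changes none of the sets $\mathcal C(X\beta)$. Give each path probability $1/(Jm)$. The design is computable in polynomial time.

*Step 3: Correctness.* Set $\beta_0=\beta_1=1$ and every other coefficient to $\pm1$. All requirements hold, so the model generates the design at this $\beta$. If the formula is satisfiable, code a satisfying assignment by $\pm1$, with $1$ for true, and set $\beta_0=1$ and $\beta_1=-1$. All requirements again hold, which gives (a).

Suppose instead that every assignment falsifies at least $m/10$ clauses, and take any $\beta$ with $\beta_1\le0$. Declare a variable true when its coefficient is positive, and consider a falsified clause.

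If its first five requirements hold with error below $1/10$, then $\beta_0<1.1$, and each of $\beta_1,\beta_i,\beta_j,\beta_l$ is within $0.3$ of $\pm1$. Each of $\beta_1$, $\sigma_i\beta_i$, $\sigma_j\beta_j$, and $\sigma_l\beta_l$ is then below $-0.7$. The sixth expression is below $-2.8+3.3=0.5$, so it misses its set by more than $1/10$.

Every falsified clause therefore contributes a path at distance at least $\delta$. By Lemma 1, $D(\beta)\ge\delta/(20J)$. This gives (b) with $\varepsilon=\delta/(20J)$. ∎
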